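# Convergence of the Equi-Energy Sampler with Improper Tempered Distributions on a Countable State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

On a countable state space, the equi-energy (EE) sampler is known to converge when all of its tempered distributions are normalizable (Hua and Kou, 2011). Heavy-tailed targets violate this assumption at high temperatures. We find the conditions that replace it, supposing that the hottest chain is irreducible and recurrent and that the local moves connect adjacent energy rings. If a series formed from the two hottest distributions converges, then all chains below the hottest converge in law and obey the weak law of large numbers. If the return time of the hottest chain also has a finite log log moment, they are strongly ergodic and obey the strong law. Each condition is necessary for its conclusion to hold for all local kernels. When every local kernel is irreducible and recurrent, we also prove a ratio ergodic theorem that allows any number of improper levels. For polynomial tails on $\mathbb Z^d$, the conditions become explicit inequalities on the temperatures.

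**Key words and phrases:** Ergodic property; heavy tails; improper distribution; Monte Carlo methods; null recurrence; ratio ergodic theorem; temperature.

## 1 Introduction

Tempering methods draw samples from a distribution $\pi(x)\propto\exp(-h(x))$ with the help of its flattened versions

$$\exp(-h(x)/T),\qquad T>1. \tag{1.1}$$

If $\pi$ has polynomial tails, (1.1) has infinite total mass beyond some finite temperature. A Metropolis–Hastings (MH) chain can still be run there, since it only evaluates ratios, but it is null recurrent or transient. This article asks what then happens to the equi-energy (EE) sampler of Kou, Zhou, and Wong (2006).

We first recall the algorithm. Fix energy levels and temperatures

$$H_0<H_1<\cdots<H_K<H_{K+1}=\infty,\qquad 1=T_0<T_1<\cdots<T_K,$$

with $H_0\le\min h$. The energy rings are $D_j=\{x:H_j\le h(x)<H_{j+1}\}$, and level $i$ carries the unnormalized measure

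$$\mu_i(x)=\exp\{-\max(h(x),H_i)/T_i\}.$$

The hottest chain $X^K$ is a Markov chain that preserves $\mu_K$. For $i<K$, the chain $X^i$ makes a local move preserving $\mu_i$ with probability $1-p$. With probability $p$ it attempts an equi-energy jump. It draws a proposal from the past samples of $X^{i+1}$ in its current ring, and accepts or rejects it by an MH rule.

Hua and Kou (2011, Theorem 3.1) proved that, on a countable state space, $X^0,\dots,X^{K-1}$ are strongly ergodic and their empirical distributions converge almost surely. Andrieu, Jasra, Doucet, and Del Moral (2008) treated a two-chain variant. Under geometric drift conditions on Polish spaces, Fort, Moulines, and Priouret (2011) treated a version without rings, and Schreck, Fort, and Moulines (2013) a version with smoothed, adaptive rings. For the version without rings there are also a central limit theorem (Fort, Moulines, Priouret, and Vandekerkhove, 2014) and convergence rates (Atchadé and Wang, 2015). In all of these papers every level targets a probability distribution. Schreck, Fort, and Moulines assume that (1.1) is integrable at every temperature.

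We keep the countable setting and remove this requirement. The proof of Hua and Kou rests on a Doeblin condition for the limiting transition matrix. When $\mu_K$ has infinite mass, the jump probabilities that supply this condition tend to zero, possibly almost as fast as $1/n$. We show that the conclusion survives under two weaker conditions, and that neither can be relaxed (Theorem 3.1). These conditions allow only the hottest level to be improper. Theorem 3.2 describes what remains true when several levels are improper.

Several of our tools come from earlier work. Conditioning on the hotter chain and inducting on the level follows Hua and Kou. Ratio estimates for a single Markov chain with an improper target were studied by Athreya and Roy (2014). Contraction coefficients (Dobrushin, 1956) were applied to laws of large numbers for annealing by Gantert (1990). Transition probabilities of order $1/n$ are known to destroy such laws (Dietz and Sethuraman, 2007; Bouguet and Cloez, 2018), and one of our counterexamples uses this effect.

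Section 2 gives the assumptions, Section 3 the theorems and their proofs, and Section 4 an application to heavy-tailed distributions.

## 2 Notation and assumptions

The state space $\mathcal X$ is countable, $h$ is real-valued, and $\sum_xe^{-h(x)}<\infty$. We take $K\ge1$ and $0<p<1$, assume that every ring is nonempty, and fix the starting states. Each set $\{h\le t\}$ is finite. Write $D=D_K$, let $F_0$ be the finite set $\mathcal X\setminus D$, and fix a state $x_0$ of least energy in $D$. When $\mu_i$ is finite, put $\pi_i=\mu_i/\mu_i(\mathcal X)$, so that $\pi_0=\pi$.

The acceptance probability of a jump at level $i$ is

$$\alpha^i_{xy}=\min\{1,w_i(y)/w_i(x)\},\qquad w_i=\mu_i/\mu_{i+1}.$$

On $D$ we have $w_i=\exp\{-(1/T_i-1/T_{i+1})h\}$. Hence $w_i$ is bounded and vanishes at infinity, and $\alpha^i_{xx_0}=1$ for $x\in D$. The quantity

$$\Lambda_i(x,y)=\mu_i(x)\mu_{i+1}(y)\alpha^i_{xy}=\min\{\mu_i(x)\mu_{i+1}(y),\ \mu_i(y)\mu_{i+1}(x)\}$$

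is symmetric. Its sum over $A\times B$ is written $\Lambda_i(A,B)$.

Let $N^i_n(x)=\#\{0\le m<n:X^i_m=x\}$ and $L^i_n=N^i_n/n$. At step $n$, chain $i$ has access to the memory

$$V^i_n=N^{i+1}_{n+b'}-N^{i+1}_b,$$

where the fixed integers $0\le b<b'$ are the burn-in and the head start of the hotter chain. For a measure $v$ and $x\in D_j$, set

$$E^i_v(x,\cdot)=\sum_{y\in D_j}v(y\mid D_j)\big[\alpha^i_{xy}\delta_y+(1-\alpha^i_{xy})\delta_x\big].$$

Let $P^i$ be the local kernel at level $i$. Given the hotter chains, $X^i$ is Markov with transition matrices

$$\mathcal K^{i,n}=(1-p)P^i+pE^i_{V^i_n}. \tag{2.1}$$

If the memory has no sample in the current ring, a local move is made.

**Assumptions.** We work with the following conditions.

- **(A1)** $\Lambda_{K-1}(\mathcal X,\mathcal X)<\infty$.
- **(A2)** $E\log\log(\sigma+e)<\infty$, where $\sigma$ is the return time to $x_0$ of the $P^K$-chain started at $x_0$.
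- **(B)** $P^K$ is irreducible and recurrent, and $\mu_KP^K=\mu_K$.
- **(C)** For $i<K$, $\mu_iP^i=\mu_i$. For each $j<K$, $P^i$ has a positive entry from $D_j$ to $D_{j+1}$ and one from $D_{j+1}$ to $D_j$.

Hua and Kou assume (C) with reversible kernels, that $P^K$ is irreducible, reversible and aperiodic, and that every $\mu_i$ is finite. In that case $E\sigma<\infty$ and $\Lambda_{K-1}(\mathcal X,\mathcal X)\le\mu_{K-1}(\mathcal X)\mu_K(\mathcal X)<\infty$, so all four conditions hold.

Since $\Lambda_{K-1}(\{x_0\},D)=\mu_K(x_0)\mu_{K-1}(D)$, condition (A1) makes $\mu_0,\dots,\mu_{K-1}$ finite. It therefore gives $\Lambda_i(\mathcal X,\mathcal X)<\infty$ for all $i<K$. It does not make $\mu_K$ finite.

We use the norms $\|v\|=\sum_x|v(x)|$ and $\|A\|=\sup_x\sum_y|A_{xy}|$. Let $\Pi_i$ be the matrix with all rows equal to $\pi_i$.

**Definition 2.1.** The chain $X^i$ is *strongly ergodic* if $\|\mathcal K^{i,0}\cdots\mathcal K^{i,n}-\Pi_i\|\to0$ a.s. It has the *individual ergodic property* if $L^i_n(x)\to\pi_i(x)$ a.s. for all $x$. By Scheffé's lemma, this is equivalent to $\|L^i_n-\pi_i\|\to0$ a.s.

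**Definition 2.2.** A path of $X^i$ has the *ratio property* if $N^i_n(x)\to\infty$ and $N^i_n(y)/N^i_n(x)\to\mu_i(y)/\mu_i(x)$ for all $x,y$.

Two classical facts are used repeatedly. Put $\ell_n=N^K_n(x_0)$. Under (B), the ratio ergodic theorem (Chung, 1967, Section I.15) states that

$$N^K_n(f)/\ell_n\to\mu_K(f)/\mu_K(x_0)\quad\text{a.s., for each } f\in L^1(\mu_K). \tag{2.2}$$

Next, if $\xi_k\ge0$ are uniformly bounded and adapted to $(\mathcal F_k)$, then

$$\sum_{k\le n}\xi_k=(1+o(1))\sum_{k\le n}E[\xi_k\mid\mathcal F_{k-1}]+O(1)\quad\text{a.s.} \tag{2.3}$$

This follows from the martingale strong law (Williams, 1991, Sections 12.13–12.15), because the conditional variances are at most a constant times the conditional means.

## 3 Ergodicity of the EE Sampler

Our main result is the following. Part (ii) contains the theorem of Hua and Kou, whose statement about $X^K$ is the classical ergodic theorem.

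**Theorem 3.1.**

(i) Under (A1), (B) and (C), $X^{K-1}$ is strongly ergodic. For every $i<K$, both $\|\mathcal K^{i,0}\cdots\mathcal K^{i,n}-\Pi_i\|$ and $\|L^i_n-\pi_i\|$ tend to zero in probability. In particular, the law of $X^i_n$ converges to $\pi_i$ in variation.

(ii) If (A2) also holds, then every $X^i$, $i<K$, is strongly ergodic and has the individual ergodic property.

(iii) Whenever (A1) fails, there are kernels $P^0,\dots,P^K$ satisfying (A2), (B) and (C) such that $\liminf_nE L^i_n(x_0)=0$ for every $i<K$.

(iv) Suppose (A1) holds and $P^K$ is any kernel satisfying (B) but not (A2). Then there are kernels $P^0,\dots,P^{K-1}$ satisfying (C) such that $\liminf_nL^i_n(x_0)=0$ a.s. for every $i<K$.

The kernels constructed in (iii) and (iv) are reversible, irreducible, aperiodic and recurrent.

Thus, for a given energy function and ladder, the law of $X^0_n$ converges to $\pi$ for all kernels satisfying (B) and (C) if and only if (A1) holds. Given (A1) and a kernel $P^K$ satisfying (B), $X^0$ has the individual ergodic property for all kernels satisfying (C) if and only if (A2) holds.

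The second theorem needs neither (A1) nor (A2).

**Theorem 3.2.** Suppose that every $P^i$, $0\le i\le K$, is irreducible and preserves $\mu_i$.

(i) If every $P^i$ is recurrent, then every chain has the ratio property a.s.

(ii) If every $P^i$ is recurrent, and the algorithm is changed so that $X^0$ rejects all jumps proposed in $D_K$, then $X^0$ has the individual ergodic property.

(iii) If $P^K$ is reversible and transient, and some ring $D_j$, $j<K$, has at least two states, then with positive probability $X^{K-1}$ does not have the ratio property.

We first bound products of the matrices (2.1), and then prove the two halves of Theorem 3.1. Theorem 3.2 is proved last.

When a level $i<K$ is fixed, we drop the index $i$ and write $\nu=\mu_i$, $\mu=\mu_{i+1}$ and

$$c_n=V_n(x_0\mid D),\qquad \mathcal K^n=\mathcal K^{i,n},\qquad \mathcal K^{m:n}=\mathcal K^m\cdots\mathcal K^{n-1}.$$

Let $\bar{\mathcal K}^n$ be obtained from $\mathcal K^n$ by rejecting all jumps in $D$. Let $\bar S$ be the same matrix with $\mu$ in place of $V_n$. By the symmetry of $\Lambda$, we have $\nu\bar S=\nu$.

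### 3.1 Properties of the transition matrices

Assume (A1) and (C), fix $i<K$, and in this subsection write $\pi=\pi_i$. For $y\in D$ let $\lambda(y)=\sum_{x\in D}\nu(x)\alpha_{xy}$. This function is bounded, and $\sum_{y\in D}\mu(y)\lambda(y)=\Lambda(D,D)<\infty$. We measure the error of a memory $v$ by

$$\Delta(v)=\sum_{j<K}\|v(\cdot\mid D_j)-\mu(\cdot\mid D_j)\|+\sum_{y\in D}\lambda(y)\left|\frac{v(y)}{v(x_0)}-\frac{\mu(y)}{\mu(x_0)}\right|,$$

with $\Delta(v)=\infty$ if $v$ misses $x_0$ or a ring.

The chain forgets its past at a rate of at least a constant times $c_n$. The errors in the finite rings may be much larger than $c_n$, so they cannot simply be added up. We control them separately by a maximum principle.

**Lemma 3.3.** There are $C,\kappa>0$ with the following property. For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon)>0$ such that, if $\Delta(V_k)\le\eta$ for $m\le k<n$, then

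$$\|\mathcal K^{m:n}-\Pi\|\le\varepsilon+C\exp\Big(-\kappa\sum_{k=m}^{n-1}c_k\Big).$$

**PROOF:** *Step 1: contraction.* For a stochastic matrix $A$, let $\chi(A)=\frac12\sup_{x,y}\|A_{x\cdot}-A_{y\cdot}\|$. This coefficient is submultiplicative, and $\|\zeta A\|\le\chi(A)\|\zeta\|$ whenever $\zeta$ has total mass zero.

Take $\eta$ so small that $V_k(y\mid D_j)\ge\frac12\mu(y\mid D_j)$ for $y\in D_j$, $j<K$. By (C), a jump followed by a local move leads from any state of $D_j$ into $D_{j+1}$ with probability bounded below. A jump step never leaves $D$. So from any state the chain is in $D$ after $2K$ steps with probability bounded below. From $D$, step $k$ leads to $x_0$ with probability at least $pc_k$.

The memory gains one sample per step and $V_k(x_0)\ge1$, so $c_{k+1}\ge c_k/2$. With $M=2K+1$, it follows that $\chi(\mathcal K^{k:k+M})\le1-\kappa(c_k+\cdots+c_{k+M-1})$ for a fixed $\kappa>0$ and $m\le k\le n-M$. Since $c_k\le1$,

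$$\chi(\mathcal K^{k:n})\le e^{\kappa M}e^{-\kappa s_k},\qquad s_k=\sum_{l=k}^{n-1}c_l,\quad m\le k\le n. \tag{3.1}$$

*Step 2: the finite rings.* Define $\rho_m=\pi$, $\rho_{k+1}=\rho_k\bar{\mathcal K}^k$, $u_k=\rho_k/\pi$, and

$$u^*=\max_{m\le k\le n}\sup_x|u_k(x)-1|.$$

We claim that $u^*\to0$ as $\eta\to0$, uniformly in $m$, $n$ and the memories.

The matrices $\bar{\mathcal K}^k$ and $\bar S$ differ only on $F_0\times F_0$, and $\|\bar{\mathcal K}^k-\bar S\|\le\eta$. For $y\in D$, therefore,

$$u_{k+1}(y)=\sum_xu_k(x)\frac{\pi(x)\bar S_{xy}}{\pi(y)}$$

is an average of values of $u_k$. By induction on $k$, the supremum defining $u^*$ can be restricted to $F_0$. In particular $u^*\le1/\pi_*$, where $\pi_*=\min_{F_0}\pi$.

By (C), $F_0$ lies in one communicating class $G$ of $\bar S$. All classes are closed and positive recurrent, because $\pi$ is a strictly positive invariant probability. They are aperiodic because $\bar S_{xx}>0$. Moreover, $\rho_k(G)=\pi(G)$ for all $k$.

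Fix $r\ge1$ and put $k'=\max(m,k-r)$. For $y\in F_0$,

$$
\begin{aligned}
|\rho_k(y)-\pi(y)|&\le r\eta+|(\rho_{k'}-\pi)\bar S^{k-k'}(y)|\\
&\le r\eta+\frac1{\pi_*}\sum_{x\in G}\pi(x)\,|(\bar S^r)_{xy}-\pi(y\mid G)|.
\end{aligned}
$$

Here we used that either $\rho_{k'}=\pi$ or $k-k'=r$. The last sum tends to zero as $r\to\infty$, by dominated convergence. Choosing first $r$ and then $\eta$ proves the claim.

*Step 3: the top ring.* Let $\zeta_k=\rho_k\mathcal K^k-\rho_{k+1}$. This is the net flow of $\rho_k$ caused by jumps in $D$, and it has total mass zero. With $g(y)=V_k(y)\mu(x_0)/\{V_k(x_0)\mu(y)\}$, the flow from $x$ to $y$ is

$$p\,\rho_k(x)V_k(y\mid D)\alpha_{xy}=\frac{p\,c_k}{\nu(\mathcal X)\mu(x_0)}\,\Lambda(x,y)u_k(x)g(y).$$

Now $\Lambda$ is symmetric, and $|u_k(x)g(y)-1|\le(1+u^*)|g(y)-1|+u^*$. Also $\sum_{x,y\in D}\Lambda(x,y)|g(y)-1|\le\mu(x_0)\eta$. Hence

$$\|\zeta_k\|\le\frac{2c_k}{\nu(\mathcal X)\mu(x_0)}\big\{(1+u^*)\mu(x_0)\eta+u^*\Lambda(D,D)\big\}\le\psi(\eta)c_k,$$

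where $\psi(\eta)\to0$ as $\eta\to0$.

Finally, for every $x$,

$$\delta_x\mathcal K^{m:n}-\pi=(\delta_x-\pi)\mathcal K^{m:n}+\sum_{k=m}^{n-1}\zeta_k\mathcal K^{k+1:n}+(\rho_n-\pi).$$

Comparison with an integral gives $\sum_kc_ke^{-\kappa s_{k+1}}\le e^\kappa/\kappa$. By (3.1), the norm of the right side is at most

$$2e^{\kappa M}e^{-\kappa s_m}+\kappa^{-1}e^{\kappa(M+1)}\psi(\eta)+u^*.$$

The last two terms total at most $\varepsilon$ when $\eta$ is small. ∎

The next lemma turns this into a bound on time averages.

**Lemma 3.4.** For each $\varepsilon\in(0,1/2)$ there is $C_\varepsilon<\infty$ with the following property. Suppose that $0<a\le1$ and that the path of $X^{i+1}$ satisfies

$$\Delta(V_k)\le\eta(\varepsilon)\quad\text{and}\quad c_k\ge a\qquad\text{for }\varepsilon n\le k\le n. \tag{3.2}$$

Then $\|\mathcal K^{0:n}-\Pi\|\le\varepsilon+C_\varepsilon e^{-na/C_\varepsilon}$, and for every $x$,

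$$P\big(|L^i_n(x)-\pi(x)|>5\varepsilon\mid X^{i+1}\big)\le C_\varepsilon e^{-na/C_\varepsilon}. \tag{3.3}$$

**PROOF:** The first bound follows from Lemma 3.3 with $m=\lceil\varepsilon n\rceil$, since $\|\mathcal K^{0:n}-\Pi\|\le\|\mathcal K^{m:n}-\Pi\|$.

For the second, work conditionally on $X^{i+1}$, and let $(\mathcal F_k)$ be the filtration of $X^i$. Choose $R\ge1$ with $Ce^{-\kappa R}\le\varepsilon$, and put $r=\lceil R/a\rceil\le2R/a$. We may assume $r+1\le\varepsilon n$, since otherwise $na\le3R/\varepsilon$ and (3.3) is trivial for large $C_\varepsilon$. Put

$$\xi_k=1(X^i_k=x)-P(X^i_k=x\mid\mathcal F_{\max(k-r,0)}).$$

For $\varepsilon n+r\le k<n$, Lemma 3.3 places the conditional probability within $2\varepsilon$ of $\pi(x)$. Therefore

$$|L^i_n(x)-\pi(x)|\le4\varepsilon+\frac1n\Big|\sum_{k<n}\xi_k\Big|.$$

Within each residue class modulo $r$, the $\xi_k$ are at most $2n/r$ martingale differences bounded by one. The Azuma–Hoeffding bound for each class and Hölder's inequality give $E\exp(t\sum_{k<n}\xi_k)\le\exp(t^2rn)$ for real $t$. So the probability in (3.3) is at most $2\exp\{-\varepsilon^2n/(4r)\}\le2\exp\{-\varepsilon^2na/(8R)\}$. ∎

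### 3.2 Sufficiency of the conditions

Let $\tau_k$ be the time of the $k$th visit of $X^K$ to $x_0$. The gaps $\sigma_k=\tau_{k+1}-\tau_k$ are independent copies of $\sigma$. We also use the elementary bound

$$\|L^i_n-L^i_m\|\le2(n-m)/n,\qquad m\le n. \tag{3.4}$$

**PROOF of Theorem 3.1(i) and (ii):** Start with $i=K-1$. Apply (2.2) to $\lambda1_D$ and to the indicators of single states. Scheffé's lemma then gives $\Delta(V_n)\to0$ a.s. Also $c_k\ge(\ell_k-b)/(k+b')$. Almost surely, therefore, (3.2) holds for all large $n$ with

$$a=a_n=\ell_{\lceil\varepsilon n\rceil}/(2n).$$

Recurrence gives $na_n\to\infty$. By Lemma 3.4, $X^{K-1}$ is strongly ergodic, and $L^{K-1}_n(x)\to\pi_{K-1}(x)$ in probability for each $x$. As the limit is a probability distribution, the convergence also holds in norm.

Now assume (A2). For each $\delta>0$, the Borel–Cantelli lemma gives $\sigma_k\le\exp(e^{\delta k})$ for all large $k$. Since $n\le\tau_{\ell_n+1}$, it follows that $\ell_n/\log\log n\to\infty$ a.s. Along $n_j=\lceil(1+\varepsilon)^j\rceil$ we then have $n_ja_{n_j}/\log j\to\infty$, so the bounds (3.3) are summable. The Borel–Cantelli lemma under the conditional law and (3.4) yield

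$$\limsup_n|L^{K-1}_n(x)-\pi_{K-1}(x)|\le7\varepsilon\quad\text{a.s.}$$

This proves the individual ergodic property at level $K-1$.

For the induction step, let $i<K-1$ and suppose that $\|L^{i+1}_n-\pi_{i+1}\|\to0$, either in probability or a.s. By (3.4) and a finite grid of times, $\max_{\varepsilon n\le k\le n}\|L^{i+1}_k-\pi_{i+1}\|\to0$ in the same sense. Recall that $\lambda$ is bounded and $\|V_k-N^{i+1}_k\|\le b+b'$. So (3.2) holds with the constant $a=\frac12\pi_{i+1}(x_0\mid D)$, with probability tending to one in the first case and eventually a.s. in the second. The bounds (3.3) are now summable in $n$. Lemma 3.4 gives both kinds of convergence at level $i$, in the same sense as assumed at level $i+1$. ∎

### 3.3 Necessity of the conditions

In parts (iii) and (iv) of Theorem 3.1, $\mu_K$ is necessarily infinite. Let $F_1$ be a set $\{h\le t\}$ containing $x_0$ and all starting states. List the remaining states as $x_1,x_2,\dots$ in order of nondecreasing energy. Given weights $q_i(x_k)\in[0,2^{-k-2}]$, define

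$$P^i_{xy}=\frac{\min\{1,\mu_i(y)/\mu_i(x)\}}{4|F_1|}\quad(x\ne y\text{ in }F_1),$$

$$P^i_{x_kx_0}=q_i(x_k),\qquad P^i_{x_0x_k}=q_i(x_k)\frac{\mu_i(x_k)}{\mu_i(x_0)}\quad(k\ge1).$$

All other off-diagonal entries are zero, so the diagonal entries are at least $1/2$. These kernels are reversible and satisfy (C).

Call $x_k$ *open* at level $i$ if $q_i(x_k)>0$, and *closed* otherwise. If every $x_k$ is open, then $P^i$ is irreducible and recurrent. At level $K$ it also satisfies (A2). Indeed, an excursion from $x_0$ either stays in $F_1$ or moves to some $x_k$. The latter has probability at most $q_K(x_k)$ and leads to a wait with mean $1/q_K(x_k)$. Hence $E\sqrt\sigma\le C+\sum_k\sqrt{q_K(x_k)}<\infty$.

We choose the weights in stages. A *design on* $F=F_1\cup\{x_1,\dots,x_l\}$ is a choice of weights for which exactly $x_1,\dots,x_l$ are open at each level under construction. We write $z=x_{l+1}$.

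**Lemma 3.5.** Suppose (A1) fails. Take a design on $F$ for levels $0,\dots,K$, and let $\varepsilon,\delta>0$. One can make finitely many further weights positive, with sum less than $\delta$, so that $\lim_nEL^i_n(x_0)<\varepsilon$ for all $i<K$.

**PROOF:** Write $\mu=\mu_K$, $\nu=\mu_{K-1}$ and $\Lambda=\Lambda_{K-1}$, and let $R$ be large. There are disjoint finite sets $A\ni z$ and $B$ outside $F$ with

$$\Lambda(A,B)\ge RQ,\qquad Q=1+\nu(F)+\nu(A). \tag{3.5}$$

If $\nu$ is infinite, take $A=\{z\}$ and use $\Lambda(\{z\},B)=\mu(z)\nu(B)$. If $\nu$ is finite, then $Q$ is bounded, and $\Lambda$ has finite row sums and a finite diagonal sum. Its off-diagonal sum outside $F\cup\{z\}$ is therefore infinite. A random split of a large finite set into $A$ and $B$ retains, on average, a quarter of that set's off-diagonal sum. Adding $z$ to $A$ gives (3.5).

Open $B$ at level $K-1$, with total weight less than $\delta/2$. Next choose a finite set $A'$, disjoint from $F\cup A\cup B$, with $\nu(A')\le1$ and $\mu(A')$ as large as required below. This is possible because $\mu$ has infinite mass, its atoms are bounded, and $\nu/\mu$ vanishes at infinity. Open $U=A\cup A'$ at level $K$, with total weight less than $\delta/2$.

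All chains now stay in the finite set $F\cup U\cup B$, and $L^K_n\to m_K=\mu(\cdot\mid F\cup U)$ a.s. Inductively, $L^i_n\to m_i$ a.s., where $m_i$ is the invariant law of $(1-p)P^i+pE^i_{m_{i+1}}$. To see this, note that the transition matrices converge to this matrix, so by (2.3) every limit point of $L^i_n$ is invariant. The invariant law is unique and positive on $F$, since every state leads to $x_0$, and $x_0$ leads to all of $F$. Invariance at $x_0$ also gives

$$m_i(F)\le C_Fm_i(x_0),\qquad i<K, \tag{3.6}$$

where $C_F$ depends on the given design but not on the new weights.

Fix $i<K$, and write $m=m_i$, $\theta=m_{i+1}(\cdot\mid D)$ and $w=w_i$. Let $W=U$ if $i=K-1$, and $W=U\cup B$ otherwise. The states of $W$ are closed at level $i$, the measure $\theta$ is carried by $F\cup W$, and $\alpha_{xz}=1$ for $x\in W$. Balancing the stationary flows into and out of $W$, and then of $\{z\}$, gives

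$$m(W)\theta(F)\ge\sum_{x\in D\setminus W}\sum_{y\in W}m(x)\theta(y)\alpha_{xy},\qquad m(z)\frac{\theta(w)}{w(z)}\ge m(W)\theta(z). \tag{3.7}$$

Consider first $i=K-1$. On its support $\theta=c\mu$, where $c\le1/\mu(A')$, and $\theta(w)\le cQ$. Balance at $x\in B$ gives

$$m(x)\{(1-p)P_{xx_0}+pcQ/w(x)\}\ge(1-p)m(x_0)P_{xx_0}\nu(x)/\nu(x_0).$$

We require $\mu(A')$ to be so large that this implies $m(x)\ge m(x_0)\nu(x)/\{2\nu(x_0)\}$ on $B$. Keeping only $x\in B$ and $y\in A$ in (3.7), we obtain

$$\frac{m(z)}{m(x_0)}\ge\frac{\nu(z)}Q\,\frac{m(W)}{m(x_0)}\ge\frac{\nu(z)\Lambda(A,B)}{2Q\nu(x_0)\mu(F)}\ge\frac{\nu(z)}{2\nu(x_0)\mu(F)}\,R.$$

Now let $i<K-1$, and suppose that $r=\theta(z)/\theta(x_0)\ge1$. Keeping only $x=x_0$ in (3.7) gives

$$\frac{m(z)}{m(x_0)}\ge\frac{w(z)}{w(x_0)}\cdot\frac{\theta(z)}{\theta(F)}\cdot\frac{\theta(w1_W)}{\theta(w)}.$$

By (3.6) at level $i+1$, the second factor is at least $r/C_F$, and the third is at least $\{1+C_Fw(x_0)/w(z)\}^{-1}$.

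So the ratio $m_i(z)/m_i(x_0)$ loses at most a fixed factor at each level. For large $R$ it exceeds $1/\varepsilon$ for all $i<K$, and then $m_i(x_0)<\varepsilon$. ∎

When (A2) fails, the obstruction comes from long excursions of the hottest chain.

**Lemma 3.6.** Suppose (A1) and (B) hold but (A2) fails. For any design on $F$ for levels $0,\dots,K-1$, we have $\limsup_nL^i_n(z)=1$ a.s. for all $i<K$.

**PROOF:** Let $i=K-1$, and condition on a typical path of $X^K$. By the second Borel–Cantelli lemma,

$$\limsup_k\,k^{-1}\log\log(\sigma_k+e)=\infty. \tag{3.8}$$

Null recurrence gives $V_n(D)/n\to1$, and (2.2) applies to $w=w_{K-1}$. Since $z$ is closed, the probability of leaving $z$ at a large time $n$ is at most

$$\frac{V_n(w)}{w(z)V_n(D)}\le\frac{C_1\ell_{n+b'}}n.$$

From any state, one step leads into $D$ with probability bounded below. For large $n$ we have $V_n(z)\ge1$, so a second step leads to $z$ with probability at least a constant times $1/n$. Whatever its past, the chain therefore visits $z$ during $[n,2n]$ with probability at least some $\kappa_1>0$.

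Fix an integer $J\ge2$ and put $n_j=(2J)^j$. Let $G_j$ be the event that the chain sits at $z$ throughout $[2n_j,n_{j+1}]$. By (3.8), infinitely many $k$ satisfy $\log\sigma_k\ge e^{5C_1Jk}$. Take such a $k$ large, and consider the indices $j$ with

$$\sqrt{\sigma_k}\le n_j,\qquad n_{j+1}+b'\le\sigma_k.$$

There are at least $\log\sigma_k/(3\log(2J))$ of them. On $[n_j,n_{j+1}]$ we have $\ell_{n+b'}\le k$ and $C_1k/n\le1/2$. Hence

$$P(G_j\mid\mathcal F_{n_j})\ge\kappa_1\prod_{n=n_j}^{n_{j+1}-1}(1-C_1k/n)\ge\kappa_1e^{-4C_1Jk}.$$

It follows that $\sum_jP(G_j\mid\mathcal F_{n_j})=\infty$. By (2.3), infinitely many $G_j$ occur, so $\limsup_nL^{K-1}_n(z)\ge1-1/J$. Now let $J\to\infty$.

For $i<K-1$, condition on a path of $X^{i+1}$, and take limits along a subsequence with $L^{i+1}_n(z)\to1$. For each $\varepsilon>0$, $V_k(z\mid D)\to1$ uniformly over $\varepsilon n\le k\le n$. Thus $\sum_{k<n}\{1-V_k(z\mid D)\}=o(n)$, where the finitely many undefined terms are ignored. By (2.3), $X^i$ leaves $z$ only $o(n)$ times before time $n$. It therefore enters $z$ only $o(n)$ times.

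From $D\setminus\{z\}$, step $k$ enters $z$ with probability at least $pV_k(z\mid D)w_i(z)/w_i(x_0)$. So (2.3) gives $L^i_n(D\setminus\{z\})\to0$. From $F_0$ the chain enters $x_0$ with probability bounded below, so $L^i_n(F_0)\to0$ as well. Hence $L^i_n(z)\to1$ along the subsequence. ∎

**PROOF of Theorem 3.1(iii) and (iv):** Adding weights with sum $\delta$ changes each $P^i$ by at most $2\delta$ in norm. By coupling, the joint law of any fixed number of steps of all the chains changes by $O(\delta)$ in variation.

Start with the design on $F_1$. At stage $k$ in case (iii), apply Lemma 3.5 and choose $n_k\ge k$ such that

$$EL^i_{n_k}(x_0)<1/k\qquad(i<K).$$

In case (iv), use Lemma 3.6 to choose $n_k\ge k$ such that

$$P\Big(\min_{k\le n\le n_k}L^i_n(x_0)<1/k\Big)>1-2^{-k}\qquad(i<K).$$

These strict inequalities persist if all weights added later have sum at most some $\delta_k>0$. End the stage by adding small weights to obtain a design on a strictly larger set. At each addition, use less than half of what remains of each allowance $\delta_j$ fixed so far.

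In the limit, every state is open at every level under construction, and all the displayed inequalities hold. This proves (iii), and (iv) follows by the Borel–Cantelli lemma. ∎

### 3.4 The ratio property

**PROOF of Theorem 3.2:** (i) Level $K$ is covered by (2.2). Let $i<K$, and condition on a path of $X^{i+1}$ with the ratio property.

Since $F_0$ is finite, $P$ is irreducible, and jump steps do not leave $D$, there is $M$ such that $M$ steps lead from any state into $D$ with probability bounded below at all large times. The next step, say step $n$, leads to $x_0$ with probability at least $pc_n\ge p/(n+b')$. These bounds are not summable along an arithmetic progression. By (2.3), $x_0$ is visited infinitely often. So is every other state, since $\mathcal K^n\ge(1-p)P$.

Put $c_*=\mu(x_0)/\mu(D)$, which is zero if $\mu$ is infinite. For $0\le c\le c_*$, let $S_c$ be the following modification of $\bar S$. A jump step in $D$ proposes $y\in D$ with probability $c\mu(y)/\mu(x_0)$ and accepts with probability $\alpha_{xy}$. Otherwise the chain stays put.

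Each $S_c$ is irreducible and preserves $\nu$. It is also recurrent. This is clear if $\nu$ is finite. Otherwise $c_*=0$, and $S_0=\bar S$ moves as a lazy version of $P$ outside $F_0$, so it returns to this finite set a.s.

Fatou's lemma gives $\limsup c_n\le c_*$, and $c_{n+1}-c_n\to0$ because $V_n(D)\to\infty$. Suppose $c_n\to c$ along a subsequence. Then, for each fixed $l$, the off-diagonal entries of $\mathcal K^{n+l}$ converge to those of $S_c$. The diagonal entries converge too: the probability of an accepted jump from $x$ out of a large finite set $F$ is at most $\sup_{y\notin F}w(y)/w(x)$, which is small uniformly in $n$. Thus each row converges in variation.

Fix $x\ne y$. Given $X^i_n=x$, let $e_r(n)$ be the expected number of visits to $y$ made within $r$ steps and before returning to $x$. Let $f_r(c)$ be the same quantity for $S_c$. The preceding paragraph shows that

$$\liminf_ne_r(n)\ge\min_{0\le c\le c_*}f_r(c).$$

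Each $f_r$ is continuous. By recurrence and the excursion formula for the invariant measure, $f_r(c)\uparrow\nu(y)/\nu(x)$. By Dini's theorem, this convergence is uniform in $c$. Apply (2.3) to the truncated counts in successive excursions from $x$, and let $r\to\infty$. This gives

$$\liminf_nN^i_n(y)/N^i_n(x)\ge\nu(y)/\nu(x)\quad\text{a.s.}$$

Exchanging $x$ and $y$ completes the induction.

(ii) The chain $X^1$ is unchanged, so we may condition on a path with the ratio property. At large times the matrices of $X^0$ are $\bar{\mathcal K}^n$, which converge in norm to the irreducible, positive recurrent matrix $\bar S$. The chain returns to $F_0$ a.s., and hence visits every state infinitely often. The excursion argument in (i), with $c=0$, gives the ratio property.

Once the memory meets every ring, the time to return to $F_0$ from $x\in F_0$ has the same law as under $\bar S$, regardless of the past. The reason is that a jump step from $x$ returns at once, whatever its outcome. For each $x$, these durations are therefore i.i.d., with some mean $t_x$. Kac's formula gives $\sum_{x\in F_0}\pi_0(x)t_x=1$. By the ratio property, the $k$th visit to $F_0$ occurs at a time asymptotic to

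$$k\sum_{x\in F_0}\pi_0(x\mid F_0)t_x=k/\pi_0(F_0).$$

Thus $L^0_n(F_0)\to\pi_0(F_0)$. The ratio property now gives $L^0_n(x)\to\pi_0(x)$ for every $x$.

(iii) Take $i=K-1$. By transience, the restriction of $V_n$ to $D_j$ eventually equals a random vector $v$. We first show that, with positive probability, $v$ is not constant on $D_j$.

Choose $x\in D_j$ and $x'\notin D_j$ with $P^K_{xx'}P^K_{x'x}>0$. Some finite path of positive probability visits $x$ after the burn-in and can be followed, with positive probability, by no further visit to $D_j$. Inserting the loop $x,x',x$ at that visit raises $v(x)$ by one and leaves the other entries of $v$ unchanged. At least one of the two resulting vectors is not constant.

Suppose the ratio property holds on a part of this event with positive probability. Counting transitions into $y\in D_j$ with (2.3) gives

$$\nu(y)\ge(1-p)\nu P(y)+p\,\nu E_v(y),$$

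that is, $\nu E_v(y)\le\nu(y)$. But $\mu=\mu_K$ is constant on $D_j$, so

$$\nu E_v(y)-\nu(y)=\sum_{x\in D_j}\frac{\Lambda(x,y)}{\mu(y)v(D_j)}\{v(y)-v(x)\}.$$

This is positive when $y$ maximizes $v$, a contradiction. ∎

**Remark.** The counterexamples in Theorem 3.1 satisfy the hypotheses of Theorem 3.2(i). Their relative frequencies on each finite set therefore converge to the right values. They fail only because mass escapes to infinity along a subsequence of times.

## 4 Applying the EE Sampler to Heavy-Tailed Distributions

### 4.1 The density of states

For integers $t$, let $\Omega(t)=\#\{x:t\le h(x)<t+1\}$. The measure $\mu_K$ is finite if and only if $\sum_t\Omega(t)e^{-t/T_K}<\infty$. Condition (A1) has a similar form.

**Lemma 4.1.** Condition (A1) holds if and only if

$$\sum_t\Omega(t)^2\exp\{-(1/T_{K-1}+1/T_K)\,t\}<\infty. \tag{4.1}$$

**PROOF:** Put $\beta=(1/T_{K-1}+1/T_K)/2$ and $\gamma=(1/T_{K-1}-1/T_K)/2>0$. On $D\times D$,

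$$\Lambda_{K-1}(x,y)=e^{-\beta h(x)}e^{-\beta h(y)}e^{-\gamma|h(x)-h(y)|}.$$

Let $a_t=e^{-\beta t}\#\{x\in D:t\le h(x)<t+1\}$. Up to constant factors, $\Lambda_{K-1}(D,D)$ equals $\sum_{t,t'}a_ta_{t'}e^{-\gamma|t-t'|}$. This sum lies between $\sum_ta_t^2$ and a constant multiple of it. So (4.1) is equivalent to $\Lambda_{K-1}(D,D)<\infty$. The latter makes $\mu_{K-1}$ finite, and then the pairs meeting $F_0$ contribute at most $2\mu_K(F_0)\mu_{K-1}(\mathcal X)<\infty$. ∎

### 4.2 Polynomial tails on the lattice

Let $\mathcal X=\mathbb Z^d$ and $h(x)=s\log(1+|x|)$, where $s>d$ and $|x|$ is the maximum norm. Let each $P^i$ be the Metropolis kernel for $\mu_i$ with uniform nearest-neighbor proposals. The theorem of Hua and Kou applies only when $T_K<s/d$.

**Corollary 4.2.** Suppose that $(d-2)T_K\le s$. Then the conclusions of Theorem 3.2(i) and (ii) hold. If also

$$1/T_{K-1}+1/T_K>2d/s, \tag{4.2}$$

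then, in the unmodified sampler, every $X^i$, $i<K$, is strongly ergodic and has the individual ergodic property.

If instead $(d-2)T_K>s$, and some ring $D_j$, $j<K$, has at least two states, then with positive probability $X^{K-1}$ does not have the ratio property.

**PROOF:** Each ring is a union of consecutive spheres, so (C) holds. Since $\Omega(t)$ has order $e^{dt/s}$, Lemma 4.1 identifies (A1) with (4.2).

The kernel $P^i$ is the walk on a network whose edges at $x$ have conductance of order $(1+|x|)^{-s/T_i}$. We use standard facts about such networks (Lyons and Peres, 2016, Chapter 2).

Suppose $(d-2)T_K\le s$. The edges between the spheres of radii $k$ and $k+1$ have total conductance $O(k)$ at every level. By the Nash-Williams inequality, the effective resistance $\mathcal R_r$ from $x_0$ to the sphere of radius $r$ is at least a constant times $\log r$ for large $r$. So every $P^i$ is recurrent. A single path shows that $\mathcal R_r=O(r^{s+1})$.

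At level $K$, the probability of reaching that sphere before returning to $x_0$ is $1/\{\mu_K(x_0)\mathcal R_r\}$. The mean time to reach it is at most $\mu_K(|x|<r)\mathcal R_r$. Hence

$$P(\sigma>n)\le\frac C{\log r}+\frac{Cr^{d+s+1}}n.$$

Taking $r$ to be a small power of $n$ gives $P(\sigma>n)=O(1/\log n)$, which implies (A2). Theorems 3.1(ii) and 3.2 now give the first two assertions.

Suppose $(d-2)T_K>s$. Averaging lattice paths that follow a uniformly random ray gives a unit flow to infinity of size $O(|x|^{1-d})$ at $x$. Its energy is at most a constant times $\sum_rr^{1-d+s/T_K}<\infty$. Thus $P^K$ is transient, and Theorem 3.2(iii) applies. ∎

For example, take $\pi(x)\propto(1+|x|)^{-2}$ on $\mathbb Z$, which has Cauchy-type tails. Normalizability restricts the ladder to $T_K<2$. By Corollary 4.2, the cold chain of the two-chain sampler is strongly ergodic and has the individual ergodic property for every $T_1>1$. In dimensions one and two, the ratio property holds for every $s>d$ and every ladder.

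## 5 Conclusion

On a countable state space, the EE sampler does not need a proper distribution at its hottest level. Under (B) and (C), the series condition (A1) gives convergence in law, and the moment condition (A2) then gives almost sure convergence. Each is necessary if the local kernels are otherwise unrestricted. With irreducible recurrent local kernels, relative frequencies converge for any ladder, and switching off the top-ring jumps of the coldest chain makes that chain consistent.

The counterexample for (A1) uses specially chosen kernels. We do not know whether (4.2) is needed for the nearest-neighbor kernels of Section 4. Extending the criteria to general state spaces also remains open.
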